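# Collaboration of Untrusting Peers without a Common Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Peers who do not trust one another can share the cost of finding a good object when the search consists of independent random trials. Many searches instead make random choices and then follow a long chain of dependent probes. To share such a search, the peers must agree on the random choices, and they have no trusted source of common randomness.

We show that for long searches this obstacle costs little. If one player can solve a search problem with $R$ expected probes, then $n$ asynchronous players with private coins and a billboard can solve it at total expected cost $(R+n^2)\,n^{o(1)}$ to the honest players, however few they are. We assume that $\log R$ and the double logarithm of the number of possible inputs are $n^{o(1)}$, and that local computation is free. The adversary knows the input and controls the schedule, but cannot foresee coin flips.

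A common strategy is essential. If each honest player merely has a successful $R$-probe plan of its own, with $R\ge 8n$, then every algorithm costs $\Omega(n^{1/3}R)$ in the worst case, even with shared coins.

**Keywords:** reputation systems, Byzantine players, randomized search, random selection.

## 1 Introduction

A reputation system should let strangers avoid repeating each other's work. Awerbuch, Patt-Shamir, Peleg and Tuttle [6] showed that this is possible even when most of the strangers are crooks. In their model, players probe objects and post the results on a billboard. An honest player mixes random probes with probes of objects that others recommend. With $m$ fixed objects and $n$ players, the honest players together pay $O(m+n\log n)$. For large $m$, the whole group pays about as much as one of its members would pay alone.

Does this hold for search in general? The argument of [6] uses two special features. Independent random probes add up without coordination, and a recommendation can be checked with one probe.

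For an example that has neither feature, imagine manufacturers looking for the source of a rare part. There are a great many leads, and half of them end at a reliable supplier. Following a lead takes $R$ inquiries, each determined by the answer to the previous one. A single manufacturer tries random leads and pays $O(R)$. No short list of leads fixed in advance is safe.

Now let $n$ manufacturers cooperate, $h$ of them honest. If each follows its own lead, the honest ones may pay $hR$. If they pool their efforts, somebody has to choose the lead, and a crook will name a worthless one. A committee drawn blindly needs about $n/h$ members to contain an honest player, so trying its members' leads costs about $Rn/h$. At $h=\sqrt n$, both methods lose a factor of $\sqrt n$.

**Contributions.** We show that this loss can be reduced to $n^{o(1)}$. Call a search strategy with its coins fixed a *plan*. Our algorithm uses the search itself to decide who gets to choose the plans.

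> **The CREDIT Rule:** Mix the random keys of a committee into a pool of plans, and work on a random plan in the pool. A player who adds or corrects a step of a plan earns credit, and a correction that was harder to find earns more. Elect a smaller committee from the holders of credit.

One honest key suffices to make half of the pool successful, whatever the other keys are. If the crooks let these plans be completed, a good object is found. If they obstruct the plans, the honest players earn credit at a steady rate. The crooks cannot dilute this credit at will, because the total credit in a plan is bounded by its length times a logarithm. A much smaller committee therefore still contains an honest player, and the process repeats.

We study two models.

- In the *common strategy model* of Section 3, all players know a randomized strategy that takes at most $R$ expected probes on each input in a finite set $\mathcal X$. Let $\lambda=1+\log(nR)+\log\log(2|\mathcal X|)$. For every integer $d\ge1$, we give an algorithm with expected cost
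$$(n^{1/d}R+n^2)\,\lambda^{O(d)}.$$
When $\lambda=n^{o(1)}$, a suitable $d$ gives $(R+n^2)n^{o(1)}$. This is optimal up to the factor $n^{o(1)}$ for every such problem whose single-player cost is at least $n^2$.
- In the *private plan model* of Section 4, each honest player has a successful plan of $R$ probes, and nothing else is promised. We give an algorithm with cost $(\sqrt n\,R+n^2)\log^{O(1)}(nR)$, and a lower bound of $\Omega(n^{1/3}R)$ for $R\ge8n$. Thus the main result cannot be obtained by treating each player's random choices as an opaque proposal.

Our adversary is incomparable to that of [6]. It may choose the schedule adaptively, but it does not see future coin flips. For the unstructured search of [6], their additive term $n\log n$ is better than our $n^2$.

**Related work.** Later work on billboards treats unstructured search further [7], and the reconstruction of preference vectors [1]. In the data retrieval model, peers download a given array despite a faulty majority [2]. In these problems, the relevant objects are known in advance. Christiano [9] studies collaborative prediction with expert advice, where users observe the losses of all experts.

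Dependent tasks are handled by supervised distributed computing [4, 3], most recently with an adversarial majority. That framework has a trusted supervisor who samples the workers, and it relies on cheap verification of outputs. Ben-Eliezer *et al.* [5] study the checking of results built on earlier results, under random errors. We know of no earlier method for sharing a general randomized search under a dishonest majority without trusted randomness.

A dishonest majority with unbounded computing power rules out fair collective coin flipping [15]. Gradwohl, Vadhan and Zuckerman [11] showed that weaker forms of random selection remain possible. Selection protocols of this kind use only messages. Ours also uses the work done on the input.

We borrow several tools. Settling a disagreement by checking one step comes from refereed delegation [8]. Our elections use Feige's lightest bin [10]. Lemma 3.1 is the standard existence argument for samplers [16], with a union bound over inputs as in Newman [13]. Choosing a committee by work done is familiar from proof-of-work systems [12, 14]. Those systems limit the adversary's computing power, whereas our adversary knows every answer for free. The final spreading of a good object is the exploitation step of [6].

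## 2 Model

There are $n\ge2$ players and finitely many objects. An *input* assigns a value to each object. Probing an object reveals its value, which says whether the object is *good* and may carry any other information. A *search problem* is a finite set $\mathcal X$ of inputs, each having a good object.

An execution is a sequence of atomic steps. In a step, one player reads the billboard, flips private coins, probes one object and appends a post. The billboard shows the order of the posts and their authors. Local computation and the length of posts are unrestricted. When our algorithms prescribe no probe, the player probes an arbitrary object.

An *operating environment* consists of an input, a set of honest players, and an adversary, all fixed before any coin is flipped. The adversary knows the input and the entire past, including all coins flipped so far. It chooses who takes the next step, and writes the posts of the dishonest players. The algorithm knows neither the honest players nor their number.

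The *cost* of an execution is the number of probes of bad objects by honest players. A *discovery* is a probe of a good object by an honest player. The adversary may schedule just one player, so no algorithm has smaller worst-case cost than the best single-player strategy.

Logarithms are to base 2. We use the following consequence of linearity of expectation throughout. Suppose that each step in some family, once it is known to belong to the family, yields a nonnegative gain with conditional expectation at least $p$. Then

$$\mathbf E[\text{number of steps in the family}]\le \mathbf E[\text{total gain}]/p. \tag{1}$$

## 3 The common strategy model

In this section, all players know a randomized strategy that finds a good object within $R\ge1$ expected probes on every input in $\mathcal X$.

**Notation.** Let $D$ be the power of two in $[16R,32R)$. Fix the coins of the strategy and run it for exactly $D$ probes, repeating the last probe once it sees a good value. The resulting decision tree is a *plan*. A plan is *live* if its $D$th probe on the actual input is good. By Markov's inequality, a random plan is live with probability at least $15/16$.

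Let $L=\lceil C\lambda\rceil$ for a large absolute constant $C$. We take $C$ so large that the fixed polynomials in $n$, $D$, $L$ and $\log|\mathcal X|$ occurring below are less than $2^{L/2}$. In particular, the harmonic numbers that occur are at most $L$. Fix an integer $d\ge1$ and put $q=\lfloor n^{1/d}\rfloor+1$, so that $q^d>n$.

### 3.1 Pools

A *key* is an integer in $[0,2^{L-1})$. The algorithm contains a fixed table that assigns a *pool* of $cL$ plans to every tuple of $c$ keys, for $1\le c\le n$. Given an input, call a tuple *bad* if fewer than half of its plans are live. Call a key *clean* if it occurs in no bad tuple.

**Lemma 3.1** *There is a table such that, for every input in $\mathcal X$, a uniformly random key is clean with probability at least $1-1/(2n^2)$.*

**Proof:** Draw all plans in the table independently, and fix an input. A tuple of length $c$ is bad with probability at most $2^{cL}16^{-cL/2}=2^{-cL}$. The expected number of bad tuples is therefore at most
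$$\sum_{c=1}^n2^{c(L-1)}2^{-cL}<1.$$
By independence, the probability that at least $s$ tuples are bad is at most $1/s!$. Take $s=\lceil\log|\mathcal X|\rceil+2$, so that $s!>|\mathcal X|$. Then some table has fewer than $s$ bad tuples for every input. For each input, at most $sn$ keys occur in these tuples, and $sn/2^{L-1}\le1/(2n^2)$. ∎

A tuple containing a clean key is never bad, even if the adversary picks the remaining keys after seeing it.

### 3.2 Ledgers

The work on one plan is kept in a *ledger*. We first describe it as if a trusted referee maintained it. In Section 3.3, each player will do the referee's probes for itself.

A ledger has a counter $\kappa$, initially 0, a set of *banned* players, initially empty, and a list of at most $D$ entries, initially empty. Each entry has a value, an integer *stamp*, an *owner* and a *ticket number*. An entry is *vacant* if its owner is banned.

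The *object at position $e$* is the object that the plan probes after seeing the values of entries $1,\dots,e-1$. Let $u$ be the first position that is vacant or has no entry.

A *report* consists of a position $e$, a value $v$ and a ticket number. It is ignored unless its author $p$ is not banned and $e\le\min(u,D)$. Otherwise it is processed as follows.

1. If there is no entry $e$, append an entry with value $v$, stamp $\kappa$ and owner $p$.
2. If entry $e$ has value $v$ and is vacant, make $p$ its owner. If it has value $v$ and is not vacant, do nothing.
3. If entry $e$ has a different value, there is a *dispute*. Increase $\kappa$ by one and probe the object at position $e$.
   - If $v$ is wrong, ban $p$.
   - If $v$ is right, ban the owner of entry $e$ and delete the entries from $e$ onward. Append an entry with value $v$, stamp $\kappa$ and owner $p$.

An entry always carries the ticket number from its current owner's report. Stamps are nondecreasing along the list.

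Credit is measured by weights. A *dyadic interval* is a set of integers of the form $[a2^r,(a+1)2^r)$.

**Definition 3.1** *Entry $e$ has weight 1 if $e=1$ or if entries $e-1$ and $e$ have the same stamp. Otherwise, let $I_e$ be the largest dyadic interval that contains the stamp of entry $e-1$ but not that of entry $e$. The weight of entry $e$ is then 1 plus the number of entries with stamps in $I_e$.*

An honest player *works on* a ledger by doing one of the following, each with probability $1/3$.

- *Finish.* If there are $D$ entries, probe the object at position $D$.
- *Extend.* Report on position $u$.
- *Audit.* Choose uniformly one of the maximal dyadic intervals $I$ contained in $[0,\kappa]$. Let $g$ be the number of entries with stamps below $I$. Choose $y\in\{1,\dots,D\}$ with probability proportional to $1/y$, and report on position $g+y$.

To report on a position $e\le\min(u,D)$, the player probes the object there and posts its value with a fresh uniform ticket number from $[0,qL^3D)$. Larger positions are skipped.

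For the analysis, let $\varphi$ be the number of initial entries whose values are all right. An entry is *secure* if it is among these $\varphi$ entries and its owner is honest.

**Lemma 3.2** *In every execution, a ledger satisfies the following.*

*(a) There are at most $2n$ disputes, and at most $(2n+1)(D+1)$ reports change the ledger.*

*(b) At all times, each weight is at most $D$ and the total weight is at most $LD$.*

*(c) Honest players are never banned. A secure entry stays secure, with the same owner, weight and ticket number.*

**Proof:** (a) At most $n$ disputes ban a new player. Any other dispute replaces the first vacant entry and deletes the later ones, so it leaves no vacancy. Only a new ban creates vacancies, so there are at most $n$ such disputes. Between disputes, every change increases $u$, so there are at most $D$ changes.

(b) The weight of entry $e$ is at most $e$. If $I_e=I$, then entry $e-1$ is the last entry with a stamp in $I$. Hence each dyadic interval is $I_e$ for at most one $e$. Every $I_e$ lies in $[0,2n)$, so a stamp belongs to at most $\log(2n)+1\le L-1$ of them. The total weight is at most $D+(L-1)D$.

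(c) The object at an entry's position does not change while the entry exists. A player is therefore banned only for giving a wrong value. Every deletion starts at a wrong entry, so the first $\varphi$ entries keep their values and stamps. The weight of entry $e$ depends only on the first $e$ stamps, and only vacant entries change owners. ∎

The next lemma says that an unfinished ledger pays the honest players at a steady rate.

**Lemma 3.3** *Suppose an honest player works on a ledger with $\varphi<D$. There is a number $w$, determined by the ledger and the input, and an event of probability at least $1/(3L^2w)$ on which the step creates a new secure entry of weight $w$. Conditioned on this event, the entry's ticket number is uniform.*

**Proof:** Let $e=\min(u,\varphi+1)$, and consider the event that the player reports on $e$. All entries before $e$ are right, and entry $e$ is absent, vacant or wrong. In each case the report makes it a new secure entry. Its resulting weight $w$ is determined in advance, and its ticket number is drawn independently.

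If $e=u$, the event has probability at least $1/3$. Otherwise entry $e$ is wrong, so the report causes a dispute and the new entry has stamp $\kappa+1$.

If $e>1$, then $I_e$ is the maximal dyadic interval in $[0,\kappa]$ containing the stamp of entry $e-1$. Let $g$ be the number of entries with stamps below $I_e$. Entries $g+1,\dots,e-1$ are exactly the surviving entries with stamps in $I_e$, so $e=g+w$. If $e=1$, the same equation holds for the maximal interval containing 0, with $g=0$ and $w=1$.

An audit picks this interval with probability at least $1/L$, and picks $y=w$ with probability at least $1/(Lw)$. ∎

### 3.3 Algorithm

Each player *registers* by posting a key. Only its first key counts, and its posts before registration are ignored. A *committee* is a set of registered players.

**Sessions.** A *session* for a committee of $c\ge1$ players keeps one ledger for each of the $cL$ plans in the pool of their keys, listed in order of identity. Every report names its session and ledger. Reports made before the session opens are ignored.

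A session elects committees as follows. A *ticket* is a non-vacant entry in any of its ledgers. It has *class* $j$ if its weight lies in $[2^j,2^{j+1})$, where $0\le j\le\log D$. Put the tickets of class $j$ into
$$b_j=qL^3D/2^j$$
bins, according to their numbers modulo $b_j$. For each class, take the bin with the fewest tickets, breaking ties by index. The owners of the tickets in these bins form the elected committee.

By Lemma 3.2(b), class $j$ has at most $cL^2D/2^j$ tickets, so its lightest bin has at most $c/(qL)$. There are at most $L$ classes. Hence

$$\text{every elected committee has at most } c/q \text{ members.} \tag{2}$$

The election is repeated after every change to any ledger of the session. This produces a growing sequence of committees $S_1,S_2,\dots$, whose length is less than $2^L$ by Lemma 3.2(a).

**Following a sequence.** Whenever a nonempty committee is appended to a sequence, a new session opens for it. To *follow* a sequence of current length $t$, a player picks $r\in\{0,\dots,L-1\}$ uniformly and spends its step in the session with index $2^r\lfloor t/2^r\rfloor$. If there is no such session, the step is idle.

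**A step in a session.** The player replays the session's reports in order, settling disputes by the results of its own earlier probes. If it reaches a dispute that it cannot settle, it probes the disputed object. We call this a *catch-up* step.

Otherwise the player knows the whole history of all the session's ledgers, and the step is *informed*. With probability $1/2$, it works on a uniformly random ledger. With probability $1/2$, it follows the session's sequence of elected committees.

**The first committees.** For each power of two $b\le n$, define a sequence $S^b$ as follows. Sort the first $t$ registered players into $b$ bins by their keys modulo $b$. Then $S^b_t$ is the lightest bin, again with ties broken by index. It has at most $n/b$ members.

> **Algorithm CreditAlg.** In the first step, register with a uniformly random key. Upon probing a good object, recommend it in the same post and probe it in all later steps. Until then, do one of the following in each step, with probability $1/3$ each.
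>
> 1. *Private step.* Make the next probe of a private run, which executes freshly drawn plans one after another.
> 2. *Copying step.* Pick a uniformly random player and probe the object it recommends, if any.
> 3. *Joint step.* Pick a power of two $b\le n$ uniformly, and follow $S^b$.

**Theorem 3.4** *In the common strategy model, for every integer $d\ge1$ and every operating environment, the expected cost of* CreditAlg *is*
$$O\big((2L^2)^dL^{11}(n^{1/d}R+n^2)\big)=(n^{1/d}R+n^2)\,\lambda^{O(d)}.$$

The adversary can make the elected committee change very often, and each change opens a session with empty ledgers. The first lemma shows that this does not scatter the honest players' effort.

**Lemma 3.5** *Fix $t^*\ge1$. For $t^*\le t<2^L$, let $\sigma(t)$ be the integer in $[t^*,t]$ divisible by the largest power of two. A player following a sequence of length $t$ picks index $\sigma(t)$ with probability at least $1/L$. As $t$ grows, $\sigma(t)$ takes at most $L$ values, and it takes each value $t'$ for the first time when $t=t'$.*

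**Proof:** Let $2^r$ be that largest power. Of two consecutive multiples of $2^r$, one is divisible by $2^{r+1}$. Thus $[t^*,t]$ contains exactly one multiple of $2^r$, and it equals $2^r\lfloor t/2^r\rfloor$. The value of $\sigma$ changes only when the new index is divisible by a larger power of two, and $r<L$. ∎

We call the sessions with these indices the *tracked* sessions from $t^*$. Each is known to be tracked at the moment it opens.

A *mishap* occurs when an honest player draws a key that is not clean. A mishap also occurs when, for some power of two $b\le n$, the $bL$th honest player registers and the honest keys still miss a residue modulo $b$. By Lemma 3.1, the probability of any mishap is at most
$$n\cdot\frac1{2n^2}+\sum_b b\,e^{-L}\le\frac1n. \tag{3}$$

**Lemma 3.6** *Let $\tau$ be a stopping time no later than the first discovery or mishap, and suppose that at most $h$ honest players register before $\tau$. Consider a session whose committee includes an honest player and has at most $c$ members, where $c<q^i$. Conditioned on the history up to its opening, the expected number of honest steps that begin before $\tau$ and enter this session is at most*
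$$A\sum_{j=0}^{i-1}(2L^2)^j,\qquad\text{where } A=2hncL+36qDL^7.$$

**Proof:** We use induction on $i$. For $i=0$, no such committee exists. For $i\ge1$, we may assume that the session opens before $\tau$. Its honest member then has a clean key, so at least half of its plans are live. We count only honest steps that begin before $\tau$.

By Lemma 3.2(a), the session has at most $2ncL$ disputes. There are therefore at most $2hncL$ catch-up steps.

Call the session *ripe* once there is a class in which every bin holds a secure entry. By Lemma 3.2(c), a ripe session stays ripe.

*Informed steps before the session is ripe.* Each such step works on the ledger of a live plan with probability at least $1/4$. If that ledger has $\varphi=D$, the step makes a discovery with probability at least $1/3$. The expected number of steps of this kind is at most 3.

If the ledger has $\varphi<D$, call the step an *attempt of class $j$*, where $j$ is the class of the weight $w$ in Lemma 3.3. Suppose that $z$ bins of class $j$ still lack a secure entry. The attempt fills one of them with probability at least
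$$\frac1{3L^22^{j+1}}\cdot\frac z{b_j}=\frac z{6qDL^5}.$$
Apply (1) for each $z=1,\dots,b_j$ and sum. The expected number of attempts of class $j$ is at most $6qDL^6$. Summing over the classes and applying (1) again, the expected number of informed steps before ripeness is at most
$$4(3+6qDL^7)\le36qDL^7.$$

*Informed steps after the session is ripe.* Let $t^*$ be the index of the change that makes it ripe. In one class, every bin now holds an honest player's ticket forever. Thus every $S_t$ with $t\ge t^*$ includes an honest player. By (2), it has at most $c/q<q^{i-1}$ members. In particular, if $i=1$, the session never becomes ripe.

The induction hypothesis applies to each of the at most $L$ tracked sessions from $t^*$. By Lemma 3.5, each informed step enters one of them with probability at least $1/(2L)$. By (1), the expected number of informed steps after ripeness is at most
$$2L\cdot L\cdot A\sum_{j=0}^{i-2}(2L^2)^j.$$
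Adding the three bounds proves the lemma. ∎

**Proof of Theorem 3.4:** We first count the joint steps up to the first discovery or mishap. Divide this period into phases indexed by powers of two. Phase 1 lasts while the number of registered honest players is in $[1,2L)$. For $b\ge2$, phase $b$ lasts while it is in $[bL,2bL)$. There are at most $L$ phases.

Suppose that phase $b$ starts with the $t^*$th registration. No mishap has occurred, so every residue modulo $b$ is taken by an honest key. Hence each $S^b_t$ with $t\ge t^*$ includes an honest player.

Apply Lemma 3.6 to the tracked sessions of $S^b$ from $t^*$, with $h=2bL$, $c=n/b$, $i=d$, and $\tau$ the end of the phase. Each receives
$$O\big((2L^2)^d(n^2L^2+qDL^7)\big)$$
honest steps in expectation. There are at most $L$ tracked sessions, and each joint step of the phase enters one with probability at least $1/L^2$. Summing over the phases, the expected number of joint steps is at most $L^4$ times the displayed bound.

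Apart from at most $n$ registrations, each honest step in this period is joint with probability $1/3$. Since $qD=O(n^{1/d}R)$, the cost of the period is within the claimed bound.

After a mishap, each honest player's private run finds a good object within $O(D)$ further expected steps of that player. By (3), mishaps add $O(nD)/n=O(D)$ to the expected cost.

After a discovery, suppose that $j\ge1$ honest players recommend good objects. A step by any other honest player then finds one with probability at least $j/(3n)$. The remaining expected cost is at most $\sum_{j\le n}3n/j=O(n\log n)$. ∎

Taking $d=\lceil\sqrt{\log n/\log\lambda}\,\rceil$ gives the following.

**Corollary 3.7** *In the common strategy model, there is an algorithm with expected cost at most*
$$(R+n^2)\cdot2^{O(\sqrt{\log n\,\log\lambda})}\,\lambda^{O(1)}.$$
*If $\lambda=n^{o(1)}$, this is $(R+n^2)\,n^{o(1)}$.*

With $m$ objects and values of at most $m$ bits, we may assume $R\le m$, and then $\lambda=O(\log(nm))$. The condition on $\lambda$ thus allows as many as $2^{n^{o(1)}}$ objects.

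## 4 The private plan model

CreditAlg executes plans that no player proposed, since each pool depends on a whole tuple of keys. In this section we remove the common strategy that makes this possible.

In the *private plan model*, each player is given a decision tree of at most $R$ probes, where $R$ is known. The only promise about the input is that the plan of every honest player finds a good object.

### 4.1 Algorithm

We modify CreditAlg as follows. Let $D$ be $R$ rounded up to a power of two, pad all plans to length $D$, and take $L=\lceil C\log(nR)\rceil$. A player posts its plan when it registers, and runs that plan in its private steps. A session keeps one ledger for each member's plan. Every informed step works on a uniformly random ledger, and sessions hold no elections.

**Theorem 4.1** *In the private plan model, this algorithm has expected cost $(\sqrt n\,R+n^2)\log^{O(1)}(nR)$ in every operating environment.*

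**Proof:** Use the phases from the proof of Theorem 3.4. The only mishaps are now missing residues. Consider a tracked session in phase $b$. It has at most $n/b$ ledgers, so it has at most $2bL\cdot(n/b)\cdot2n=4n^2L$ catch-up steps.

One of its plans is live. While that plan's ledger has $\varphi<D$, each honest step on it adds at least $1/(3L^2)$ to the secure weight in expectation, by Lemma 3.3. The secure weight never decreases and never exceeds $LD$. So the ledger receives at most $3L^3D+3$ expected honest steps up to the first discovery. Each informed step picks it with probability at least $b/n$.

As before, it follows that phase $b$ costs $L^{O(1)}(nD/b+n^2)$. It also costs $O(bLD)$, because fewer than $2bL$ honest players are active and each finishes its own plan within $3D$ expected steps. Now use $\min(b,n/b)\le\sqrt n$. Registrations, mishaps and the steps after a discovery are counted as in Theorem 3.4. ∎

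### 4.2 Lower Bound

A polynomial loss is unavoidable in this model, even against a very weak adversary.

**Theorem 4.2** *Let $R\ge8n$. For every algorithm in the private plan model, even one with shared random coins, there are plans and an operating environment for which the expected cost is $\Omega(n^{1/3}R)$. The schedule is round-robin.*

**Proof:** Put
$$m=\lfloor R/2\rfloor,\qquad h=\lfloor n^{2/3}\rfloor,\qquad B=\lfloor m/(4n^{1/3})\rfloor.$$
Note that $B\ge1$.

*Objects:* For each player $p$ there is a *site*, consisting of the objects $(p,i)$ and $(p,i,j)$ for $i,j\in\{1,\dots,m\}$.

*Input:* Choose a uniformly random set $H$ of $h$ honest players, and independent uniform $a_p,b_p\in\{1,\dots,m\}$ for each $p$. The object $(p,a_p)$ is bad and has value 1. The object $(p,a_p,b_p)$ is good if $p\in H$. All other objects are bad and have value 0.

*Plans:* Player $p$ scans the objects $(p,i)$ to learn $a_p$, and then scans the objects $(p,a_p,j)$. This takes at most $R$ probes and succeeds if $p$ is honest.

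*Executions:* The dishonest players run the algorithm, but treat every triple as having value 0. In the *reference execution*, all $n$ players behave in this way for $B$ rounds. It is independent of $H$ and of the $b_p$. The real execution agrees with it up to the first discovery.

Say that site $p$ is *opened* if some probe there in the reference execution has second coordinate $a_p$. Let $N_p$ be the number of probes in that site. We claim that
$$\mathbf P[\text{site }p\text{ is opened}]\le2\,\mathbf E[N_p]/m. \tag{4}$$

To see this, fix all coins and all $a_{p'}$ with $p'\ne p$. Let $i_1,\dots,i_s$ be the distinct second coordinates that would be tried, in order, if every probe in site $p$ returned 0. The site is opened exactly when $a_p$ is among them, which has probability $s/m$. Moreover, $N_p\ge t$ if $a_p=i_t$, and $N_p\ge s$ if $a_p$ is not among them. The conditional expectation of $N_p$ is thus at least $s/2$, which proves (4).

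Since $\sum_pN_p=nB$, at most $2nB/m$ sites are opened in expectation. Let $Y$ count the probes in which a player $p$ probes a triple $(p,a_p,j)$ in its own site. Each player makes $B$ probes, so $\mathbf E[Y]\le2nB^2/m$.

Now draw $H$ and the $b_p$. A probe counted by $Y$ is a discovery with probability $h/(nm)$. A probe in another player's site is a discovery with probability at most $(h/n)^2/m$, because both players must be honest. No other probe can be a discovery. The probability of a discovery within $B$ rounds is therefore at most
$$\frac h{nm}\cdot\frac{2nB^2}m+nB\cdot\frac{h^2}{n^2m}\le\frac18+\frac14.$$

With probability at least $5/8$, the honest players pay at least $hB=\Omega(n^{1/3}R)$. By averaging, some fixed input and honest set give this expected cost. ∎

## 5 Conclusions

Untrusting peers who share a randomized strategy for a long search can divide its cost almost as well as a trusted team, without a common coin and without an honest majority. They need not identify all the crooks. It suffices to keep a shrinking list that contains one honest player, and the crooks' attempts to obstruct the search supply the evidence for shrinking it. Peers who share only a goal, each with its own plan, must lose a polynomial factor in the worst case.

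Several questions remain open. Can the factor $n^{o(1)}$ be made polylogarithmic, and the additive term $n^2$ nearly linear? Does Theorem 3.4 survive an adversary that foresees coin flips but must fix the schedule in advance, as in [6]? Finally, the exact loss in the private plan model lies between $n^{1/3}$ and $n^{1/2}$, up to logarithmic factors, and we do not know where.

## References

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. *Theory of Computing Systems*, 45(2), 2009.

[2] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg. Distributed download from an external data source in faulty majority settings. arXiv:2412.19649.

[3] J. Augustine, H. Hillebrandt, M. Kumar, C. Scheideler, and J. Werthmann. Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers. arXiv:2605.14784, 2026.

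[4] J. Augustine, C. Scheideler, and J. Werthmann. Supervised distributed computing. arXiv:2503.11600, 2025.

[5] O. Ben-Eliezer, D. Mikulincer, E. Mossel, and M. Sudan. Is this correct? Let's check! In *Proc. ITCS*, 2023. arXiv:2211.12301.

[6] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. In *Proc. ACM Conf. on Electronic Commerce (EC)*, pages 112–119, 2004.

[7] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *Proc. ICDCS*, 2005.

[8] R. Canetti, B. Riva, and G. N. Rothblum. Refereed delegation of computation. *Information and Computation*, 226, 2013.

[9] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[10] U. Feige. Noncryptographic selection protocols. In *Proc. FOCS*, 1999.

[11] R. Gradwohl, S. Vadhan, and D. Zuckerman. Random selection with an adversarial majority. In *Proc. CRYPTO*, 2006.

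[12] S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. Manuscript, 2008.

[13] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.

[14] R. Pass and E. Shi. Hybrid consensus: Efficient consensus in the permissionless model. In *Proc. DISC*, 2017.

[15] M. Saks. A robust noncryptographic protocol for collective coin flipping. *SIAM J. Discrete Mathematics*, 2(2), 1989.

[16] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures and Algorithms*, 11(4), 1997.
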